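# A Short Proof of the Near-Optimality of Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glaser, Huang and Gretton showed that, for exponential families, the mean squared error of averaged online contrastive divergence (CD) is asymptotically at most four times the Cramér–Rao bound. We give a short, self-contained proof, based on one change of measure and one pathwise inequality. It needs neither fourth moments of the iterates nor the probability that a projection occurs, and it shows that the exact factor is two. A separate short argument recovers their offline rate without its logarithmic factor.

## 1 Introduction

Two questions are usually asked of a consistent estimator: how fast its error decreases, and with what leading constant. In a regular parametric model, maximum likelihood sets the standard for both. Its error has order $n^{-1/2}$, and its asymptotic variance is the Cramér–Rao bound. When the normalizing constant of the model is intractable, however, so is the gradient of the likelihood.

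Contrastive divergence [3] approximates this gradient with Markov chains started at the data. For exponential families, Jiang et al. [2] proved consistency at a rate of essentially $n^{-1/3}$. Glaser, Huang and Gretton [1] then obtained the parametric rate for online CD. Their main theorem, which gives their paper its title, states that averaging the iterates brings the mean squared error within a factor 4 of the Cramér–Rao bound.

Their proof adapts the standard mean-square analysis of averaged stochastic gradient descent (SGD) [5, 6]. It has three laborious parts: comparisons of the moments of the Markov chain with those of its target, a recursion for the fourth moment of the iterates, and an estimate of the projection error through exit probabilities.

**Contributions.** We give a proof that contains none of these parts.

In the online case (Section 3), a single change of measure supplies all the properties of the CD gradient that we need. We then keep the gain from the projection in the usual one-step inequality for the squared distance, and sum this inequality *before* taking expectations. The sum bounds the nonlinearity of the gradient and the effect of all projections at once. The resulting theorem is stronger than that of [1]: it is two-sided, its factor is 2, and it requires mixing only of the sufficient statistics, not of their products.

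In the offline case (Section 4), a contraction estimate and one uniform deviation bound give the rate $n^{-1/2}$. This improves the rate $(\log n)^{1/2}n^{-1/2}$ of [1], under fewer assumptions.

Two hypotheses of the main theorem are printed in [1] in a weaker form than its proof uses. We adopt the forms used in that proof. Appendix B shows that the theorem is false under either literal reading.

## 2 Contrastive Divergence in Exponential Families

**The model.** Given a base measure $c$ on $\mathcal X$ and a statistic $\phi:\mathcal X\to\mathbb R^p$, let

$$p_\psi(\mathrm dx)=\exp\big(\psi^\top\phi(x)-\Lambda(\psi)\big)\,c(\mathrm dx),\qquad \Lambda(\psi)=\log\int \exp(\psi^\top\phi)\,\mathrm dc .$$

We use the following textbook facts about regular minimal families [8]. The domain of $\Lambda$ is open. On it, $\Lambda$ is smooth, and all moments of $\phi$ under $p_\psi$ are finite and continuous in $\psi$. The mean of $\phi$ is $\nabla\Lambda(\psi)$, and its covariance $\nabla^2\Lambda(\psi)$ is positive definite.

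The data $X_1,\dots,X_n$ are i.i.d. from $p_{\psi^\star}$. We write $\mathcal I=\nabla^2\Lambda(\psi^\star)$ for the Fisher information and $\tau=\operatorname{tr}(\mathcal I^{-1})$, so that the Cramér–Rao bound is $\tau/n$.

**The algorithm.** For each $\psi$ in a parameter set $\Psi$, let $k_\psi$ be a Markov kernel that leaves $p_\psi$ invariant, and let $P_\psi$ be its Markov operator. Starting from $\psi_0\in\Psi$, online CD with $m$ Markov steps and step sizes $\eta_t=Ct^{-\beta}$ iterates

$$Y_t\sim k^m_{\psi_{t-1}}(X_t,\cdot),\qquad h_t=\phi(Y_t)-\phi(X_t),\qquad \psi_t=\operatorname{Proj}_\Psi(\psi_{t-1}-\eta_th_t).$$

The sign of $h_t$ is that of [1, Appendix D.4], for which the update is a descent step.

## 3 Non-asymptotic analysis of online CD

### 3.1 Preliminaries and Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$.

**A1.** The family is regular and minimal, $\Psi$ is a convex compact subset of its domain, and $\psi^\star$ is interior to $\Psi$.

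**A2.** For all $\psi\in\Psi$, $\ \int(\mathrm dp_{\psi^\star}/\mathrm dp_\psi-1)^2\,\mathrm dp_\psi\le C_\chi^2|\psi-\psi^\star|^2$.

**A3.** There is $\alpha\in(0,1)$ such that, for all $\psi\in\Psi$, $m\ge1$ and $f\in\{\phi_1,\dots,\phi_p\}$,

$$\operatorname{Var}_{p_\psi}(P_\psi^mf)\le\alpha^{2m}\operatorname{Var}_{p_\psi}(f).$$

A1 and A2 are as in [1, 2], and A3 follows from the uniform spectral gap assumed in [2]. In [1], the inequality in A3 is printed for $m=1$ but is used for every $m$, in their Lemma C.7. The one-step version does not suffice (Appendix B.1). They also impose the inequality on the products $\phi_i\phi_j$, which our theorems do not require.

Let $D$ be the diameter of $\Psi$, and choose $r>0$ so that $\Psi$ contains the closed ball of radius $r$ about $\psi^\star$. Let $\mu>0$ and $L$ be the smallest and largest eigenvalues of $\nabla^2\Lambda$ over $\Psi$, and let $\sigma^2=\max_\Psi\operatorname{tr}\nabla^2\Lambda$. As in [1], **we consider throughout only values of $m$ for which**

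$$\tilde\mu_m:=\mu-\alpha^m\sigma C_\chi>0 .$$

Since $m$ is an integer and $\tilde\mu_m$ increases with $m$, these numbers are bounded away from zero. Constants in $O(\cdot)$ may depend on the family and on $\Psi,\psi^\star,C_\chi,\alpha,C,\beta$. They never depend on $n$, $t$, $m$ or $\psi$.

For $\psi\in\Psi$, put $e=\psi-\psi^\star$ and $H_\psi=\int_0^1\nabla^2\Lambda(\psi^\star+se)\,\mathrm ds$. Then

$$\nabla\Lambda(\psi)-\nabla\Lambda(\psi^\star)=H_\psi e,\qquad \mu\,\mathrm{Id}\preceq H_\psi\preceq L\,\mathrm{Id},\qquad H_\psi=\mathcal I+O(|e|).\tag{1}$$

### 3.2 Results

The four statements below are proved in Appendix A.

#### 3.2.1 Parametric rate for the last iterate

The Markov kernels enter the analysis only through the following lemma.

**Lemma 3.1 (One CD step).** *Assume A1–A3 and fix $\psi\in\Psi$. Let $X\sim p_{\psi^\star}$, $Y\sim k_\psi^m(X,\cdot)$, $h=\phi(Y)-\phi(X)$ and $\bar h(\psi)=\mathbb Eh$. Then:*

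*(i) $|\bar h(\psi)-H_\psi e|\le\alpha^m\sigma C_\chi|e|$;*

*(ii) $\|h\|_4\le G$, for a constant $G$ independent of $\psi$ and $m$;*

*(iii) $\mathbb E|\mathcal I^{-1}(h-\bar h(\psi))|^2=2\tau+O(|e|+\alpha^m)$.*

Write $e_t=\psi_t-\psi^\star$, $\delta_t=\mathbb E|e_t|^2$ and $\xi_t=h_t-\bar h(\psi_{t-1})$. As $X_t$ is independent of the past, Lemma 3.1 applies conditionally at each step, and the $\xi_t$ are martingale differences. Define the projection correction $z_t$ by

$$e_t=e_{t-1}-\eta_t(h_t+z_t).\tag{2}$$

**Lemma 3.2 (Pathwise inequality).** *Under A1–A3, for every $t\ge1$,*

$$2\tilde\mu_m|e_{t-1}|^2+2r|z_t|\ \le\ \frac{|e_{t-1}|^2-|e_t|^2}{\eta_t}-2\langle\xi_t,e_{t-1}\rangle+\eta_t|h_t|^2.\tag{3}$$

Without the term $2r|z_t|$, this is the usual first step in the analysis of projected SGD. Its expectation gives the rate of the last iterate.

**Theorem 3.3.** *Assume A1–A3. Let $\beta\in(0,1)$, or let $\beta=1$ and $C\ge1/\tilde\mu_m$. Let $t_0$ be the least positive integer with $\tilde\mu_m\eta_{t_0}\le1$ and $t_0^{\beta-1}\le C\tilde\mu_m$. Then, for all $n\ge1$,*

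$$\delta_n\le\max\Big\{\frac{G^2}{\tilde\mu_m},\frac{D^2}{\eta_{t_0}}\Big\}\,\eta_n .$$

For $\beta=1$ this is the parametric rate of [1, Theorem 3.2], which is obtained there for $C>2/\tilde\mu_m$. The constants in [1] take a different form, which we discuss in Appendix A.5.

#### 3.2.2 Near-optimality with averaging

Let $\bar\psi_n=\frac1n\sum_{t=1}^n\psi_t$ and $m_n^\circ=\dfrac{(1-\beta)\log n}{2|\log\alpha|}$.

**Theorem 3.4 (Main theorem).** *Assume A1–A3, and let $\beta\in(\frac12,1)$ and $C>0$. There is a constant $K$ such that, for all $n\ge1$ and all $m$ with $\tilde\mu_m>0$,*

$$\bigg|\,\|\bar\psi_n-\psi^\star\|_2-\sqrt{\frac{2\operatorname{tr}(\mathcal I^{-1})}{n}}\,\bigg|\ \le\ K\Big(n^{-\beta}+n^{\beta/2-1}+\alpha^mn^{-\beta/2}\Big).$$

*In particular, if $m=m(n)$ satisfies $m(n)-m_n^\circ\to\infty$, then*

$$n\,\mathbb E|\bar\psi_n-\psi^\star|^2\longrightarrow2\operatorname{tr}(\mathcal I^{-1}).$$

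This implies the complete form of [1, Theorem 3.3], stated in their Appendix D.4. That form is an upper bound with leading term $2\sqrt{\tau/n}$, the same three remainder terms, and a further one of order $n^{-1/2-\beta/4}$.

For the asymptotic conclusion, [1] asks only that $m(n)>m_n^\circ$. Its proof needs the bias term $\alpha^mn^{-\beta/2}=\alpha^{m-m_n^\circ}n^{-1/2}$ to be $o(n^{-1/2})$, which is exactly our condition. The condition holds, for instance, when $m(n)\ge(1+\varepsilon)m_n^\circ$. The bare inequality does not suffice (Appendix B.2).

The reason the proof is short can be read from (3). Linearizing (2) leaves two awkward errors: a Taylor remainder of size $|e_{t-1}|^2$, and the correction $z_t$. These are the two terms on the left of (3). On the right are a term that telescopes up to slowly varying weights, a martingale difference, and a term of order $\eta_t$. Each of the three is easy to sum in $L^2$.

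## 4 Non-asymptotic analysis of offline CD

### 4.1 Assumptions and result

Offline CD reuses the data. Let $S_1,S_2,\dots$ be subsets of $\{1,\dots,n\}$ of size $B$, chosen in advance and independently of the data. This covers full batches, independently drawn batches and reshuffling. The update now uses

$$h_t=\frac1B\sum_{i\in S_t}\big(\phi(Y_{t,i})-\phi(X_i)\big),$$

where the $Y_{t,i}\sim k^m_{\psi_{t-1}}(X_i,\cdot)$ are independent given the data and the past. We add two of the assumptions of [1, 2], each required for all $x\in\mathcal X$ and $\psi,\psi'\in\Psi$.

**A4.** $\int|\phi(y)-P_\psi^m\phi(x)|^2\,k_\psi^m(x,\mathrm dy)\le\kappa_m^2$.

**A5.** $|P_\psi^m\phi(x)-P_{\psi'}^m\phi(x)|\le C_m|\psi-\psi'|$.

**Theorem 4.1.** *Assume A1–A5. There is a constant $c_p$, depending only on $p$, such that for any deterministic step sizes $\eta_t\in(0,1/L]$ and any $T\ge1$,*

$$\sqrt{\delta_T}\le\sqrt{\delta_0}\,\prod_{t=1}^T(1-\tilde\mu_m\eta_t)+\frac{\kappa_m+2\sigma+c_pC_mD}{\tilde\mu_m\sqrt B}.$$

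Theorem 4.2 of [1] treats $B=n$ and $\eta_t=C$ with $4CL^2<\tilde\mu_m$, which forces $C<1/L$. Theorem 4.1 removes the factor $\sqrt{\log n}$ from that result. It also dispenses with the subexponential assumption and with the moment of order $\nu>2$.

### 4.2 Proof of Theorem 4.1

Condition on the batches, and put $g_\psi=P_\psi^m\phi-\phi$. Then

$$h_t=\bar h(\psi_{t-1})+U_t(\psi_{t-1})+\zeta_t,\qquad U_t(\psi)=\frac1B\sum_{i\in S_t}g_\psi(X_i)-\bar h(\psi).$$

Here $\zeta_t$ is an average of $B$ conditionally independent centered vectors, so $\|\zeta_t\|_2\le\kappa_m/\sqrt B$ by A4.

**Step 1: a uniform bound on $U_t$.** Since $P_{\psi^\star}$ does not increase variances under $p_{\psi^\star}$, we have $\|U_t(\psi^\star)\|_2\le2\sigma/\sqrt B$.

By A5, $U_t(\psi)-U_t(\psi')$ is an average of $B$ independent centered vectors of norm at most $2C_m|\psi-\psi'|$. By Hoeffding's inequality, an average of $B$ independent centered real variables bounded by $M$ exceeds $s$ in absolute value with probability at most $2\exp(-Bs^2/(2M^2))$. Integrating this bound in each coordinate gives

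$$\|U_t(\psi)-U_t(\psi')\|_{2p}\le c_p'\,C_m|\psi-\psi'|/\sqrt B .$$

Let $N_0=\{\psi^\star\}$. For $j\ge1$, let $N_j\subset\Psi$ be a $2^{-j}D$-net with at most $(3\cdot2^j)^p$ points, which exists by comparing volumes. Link each point of $N_j$ to a nearest point of $N_{j-1}$, and let $\Delta_j$ be the largest norm of an increment of $U_t$ along these links. Bounding a maximum of $2p$-th powers by their sum gives

$$\|\Delta_j\|_{2p}\le(3\cdot2^j)^{1/2}\,c_p'\,C_m2^{1-j}D/\sqrt B .$$

Since $U_t$ is continuous, $\sup_\Psi|U_t|\le|U_t(\psi^\star)|+\sum_{j\ge1}\Delta_j$. Summing the geometric series,

$$\big\|\sup\nolimits_\Psi|U_t|\big\|_2\le(2\sigma+c_pC_mD)/\sqrt B .$$

This bounds $\|U_t(\psi_{t-1})\|_2$ however $\psi_{t-1}$ depends on the data.

**Step 2: contraction.** For $\eta\le1/L$, (1) and Lemma 3.1(i) give

$$|e-\eta\bar h(\psi)|\le(1-\eta\mu)|e|+\eta\alpha^m\sigma C_\chi|e|=(1-\eta\tilde\mu_m)|e|.$$

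Let $R$ be the last term in the theorem. Projection does not increase the distance to $\psi^\star$, so Minkowski's inequality yields

$$\sqrt{\delta_t}\le(1-\eta_t\tilde\mu_m)\sqrt{\delta_{t-1}}+\eta_t\tilde\mu_mR .$$

Subtract $R$ from both sides and iterate. ∎

## 5 Related Work

The theorems reproved here are due to Glaser, Huang and Gretton [1], and we know of no other proof of them. The bias bound in Lemma 3.1(i), and the idea of absorbing the bias into strong convexity, come from Jiang et al. [2]. We apply their Cauchy–Schwarz argument to the pair formed by the two endpoints of the chain. Controlling data reuse by a supremum over $\Psi$ is also from [1, 2]. We replace their single net by classical chaining.

Linearization and summation by parts are standard for averaged SGD [4, 5]. The central limit theorem of Polyak and Juditsky [4] does not by itself bound the mean squared error. The mean-square analyses [5, 6, 7] pass through fourth moments of the iterates, and [1] follows [6] in its treatment of projections.

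The ingredients that replace those steps are also classical. Dividing the one-step inequality by the step size and summing is the regret argument of Zinkevich [9]. Kakade and Tewari [10] combine regret bounds with martingale estimates for strongly convex problems. Bounding the total reflection by means of an interior ball is a device from the theory of reflected processes [11, 12]. The induction behind Theorem 3.3 is of the kind used in [13]. The factor 2 is the familiar cost of one simulated draw per observation in the method of simulated moments [14].

What we add is the use of the regret inequality, with its reflection term, to control the linearization error of the averaged iterate in $L^2$.

## 6 Discussion

The near-optimality of online CD follows from three properties of a single CD step and from inequality (3). The argument applies equally to other projected stochastic approximation schemes with the properties in Lemma 3.1. Like [1], it relies on a compact parameter set, an interior true parameter, and chains long enough that $\tilde\mu_m>0$. We have not optimized the constant $K$, and we have not revisited the auxiliary offline bounds of [1] that avoid A5.

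---

# Supplementary Material

Sections A.1–A.4 contain the whole proof of the main theorem. Section A.5 and Appendix B serve only to compare our statements with those of [1].

## A Proofs for Online CD

### A.1 Proof of Lemma 3.1

Let $\mathbb E_\psi$ denote expectation when the chain starts from $X\sim p_\psi$ instead. By invariance, $Y\sim p_\psi$ as well. The two laws of $(X,Y)$ have density ratio $\frac{\mathrm dp_{\psi^\star}}{\mathrm dp_\psi}(X)$. Hence, for any scalar or vector $F=F(X,Y)$ with $\mathbb E_\psi|F|^2<\infty$, Cauchy–Schwarz and A2 give

$$|\mathbb EF-\mathbb E_\psi F|\le C_\chi|e|\,\big(\mathbb E_\psi|\mathbb E_\psi[F\mid X]|^2\big)^{1/2}\le C_\chi|e|\,\big(\mathbb E_\psi|F|^2\big)^{1/2}.\tag{4}$$

Put $\bar\phi=\phi-\nabla\Lambda(\psi)$. By A3, $\mathbb E_\psi|P_\psi^m\bar\phi(X)|^2\le\alpha^{2m}\sigma^2$. Also, $\mathbb E_\psi|h|^8\le2^8\,\mathbb E_\psi|\phi(X)|^8$, which is bounded on $\Psi$ independently of $m$.

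(i) Apply the first bound in (4) to $F=\bar\phi(Y)$. Here $\mathbb E_\psi F=0$, $\ \mathbb E_\psi[F\mid X]=P_\psi^m\bar\phi(X)$, and $\mathbb EF=\bar h(\psi)-H_\psi e$ by (1).

(ii) Apply (4) to $F=|h|^4$ and use $|e|\le D$.

(iii) Take $F=|\mathcal I^{-1}h|^2$. Expanding $h=\bar\phi(Y)-\bar\phi(X)$ gives

$$\mathbb E_\psi F=2\operatorname{tr}\big(\mathcal I^{-1}\nabla^2\Lambda(\psi)\mathcal I^{-1}\big)-2\,\mathbb E_\psi\big\langle\mathcal I^{-1}\bar\phi(X),\mathcal I^{-1}P_\psi^m\bar\phi(X)\big\rangle=2\tau+O(|e|+\alpha^m).$$

By (4), $\mathbb EF$ differs from this by $O(|e|)$. Centering subtracts $|\mathcal I^{-1}\bar h(\psi)|^2$, which is $O(|e|^2)$ by (i). ∎

### A.2 Proof of Lemma 3.2

The point $\psi_t$ is the projection of $\psi_t+\eta_tz_t$ onto the convex set $\Psi$. Thus $\langle z_t,\psi'-\psi_t\rangle\le0$ for all $\psi'\in\Psi$. Taking $\psi'=\psi^\star+rz_t/|z_t|$ when $z_t\ne0$ gives $\langle z_t,e_t\rangle\ge r|z_t|$. Therefore

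$$|e_t|^2+2r\eta_t|z_t|\le|e_t+\eta_tz_t|^2=|e_{t-1}|^2-2\eta_t\langle h_t,e_{t-1}\rangle+\eta_t^2|h_t|^2 .$$

By (1) and Lemma 3.1(i), $\langle h_t,e_{t-1}\rangle\ge\tilde\mu_m|e_{t-1}|^2+\langle\xi_t,e_{t-1}\rangle$. Substitute this and divide by $\eta_t$. ∎

### A.3 Proof of Theorem 3.3

Set $w_t=1/\eta_t-1/\eta_{t-1}$, with $1/\eta_0=0$. Since $(1-1/t)^\beta\ge1-1/t$, we have $0\le w_t\le t^{\beta-1}/C$.

Let $u_t=\delta_t/\eta_t$. For $t>t_0$ we have $w_t\le\tilde\mu_m$, so the expectation of (3) gives

$$u_t\le u_{t-1}-(2\tilde\mu_m-w_t)\delta_{t-1}+\eta_tG^2\le(1-\tilde\mu_m\eta_{t-1})\,u_{t-1}+\tilde\mu_m\eta_{t-1}\frac{G^2}{\tilde\mu_m}.$$

The right side is a convex combination of $u_{t-1}$ and $G^2/\tilde\mu_m$. For $1\le t\le t_0$ we have $u_t\le D^2/\eta_{t_0}$. The claim follows by induction. ∎

### A.4 Proof of Theorem 3.4

The integer $t_0$ is bounded uniformly in $m$. So Theorem 3.3 gives $\|e_t\|_2=O((t+1)^{-\beta/2})$ for all $t\ge0$. Put $b_n=n^{\beta/2}+n^{1-\beta}$.

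**Step 1: summation by parts.** Let $a_t$ be either $e_t$ or $|e_t|^2$. As $|e_t|^2\le D|e_t|$, in both cases $\|a_t\|_2=O((t+1)^{-\beta/2})$. Using $w_t\le t^{\beta-1}/C$,

$$\Big\|\sum_{t=1}^n\frac{a_{t-1}-a_t}{\eta_t}\Big\|_2=\Big\|\sum_{t=1}^nw_ta_{t-1}-\frac{a_n}{\eta_n}\Big\|_2=O(n^{\beta/2}).\tag{5}$$

**Step 2: summing the pathwise inequality.** Lemma 3.1(ii) and the orthogonality of martingale differences give

$$\Big\|\sum_{t=1}^n\langle\xi_t,e_{t-1}\rangle\Big\|_2^2\le G^2\sum_{t=1}^n\delta_{t-1}=O(n^{1-\beta}),\qquad\Big\|\sum_{t=1}^n\eta_t|h_t|^2\Big\|_2\le G^2\sum_{t=1}^n\eta_t=O(n^{1-\beta}).$$

Sum (3) over $t\le n$. Both terms on its left are nonnegative, so these bounds and (5) yield

$$\Big\|\sum_{t=1}^n|e_{t-1}|^2\Big\|_2+\Big\|\sum_{t=1}^n|z_t|\Big\|_2=O(b_n).\tag{6}$$

**Step 3: linearization.** By (2), $h_t=(e_{t-1}-e_t)/\eta_t-z_t$. Hence (5) and (6) give

$$\Big\|\sum_{t=1}^nh_t\Big\|_2=O(b_n).\tag{7}$$

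On the other hand, (1) and Lemma 3.1(i) give

$$h_t=\mathcal Ie_{t-1}+\xi_t+O\big(|e_{t-1}|^2+\alpha^m|e_{t-1}|\big).$$

Sum this over $t\le n$ and multiply by $\mathcal I^{-1}$. The sum $\sum_te_{t-1}$ differs from $n(\bar\psi_n-\psi^\star)$ by at most $D$ in norm. With $M_n=\mathcal I^{-1}\sum_{t=1}^n\xi_t$, we obtain from (6) and (7) that

$$\big\|n(\bar\psi_n-\psi^\star)+M_n\big\|_2=O\big(b_n+\alpha^mn^{1-\beta/2}\big).\tag{8}$$

Finally, orthogonality and Lemma 3.1(iii) give $\|M_n\|_2^2=2\tau n+O(n^{1-\beta/2}+\alpha^mn)$. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$,

$$\|M_n\|_2=\sqrt{2\tau n}+O\big(n^{(1-\beta)/2}+\alpha^mn^{1/2}\big).$$

This error is dominated by the right side of (8). Apply the triangle inequality and divide by $n$. ∎

### A.5 The constants of the last-iterate bound in [1]

Suppose, as in [1], that A3 also holds for the functions $\phi_i^2$. With $\mathrm{sd}_\psi$ the standard deviation under $p_\psi$, put

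$$S=\sup_{\psi\in\Psi}\sum_i\big(\mathrm{sd}_\psi(\phi_i^2)+2|\partial_i\Lambda(\psi)|\,\mathrm{sd}_\psi(\phi_i)\big).$$

This is at most the constant $\|\log Z\|_{3,\infty}$ of [1]. The first bound in (4), applied to $F=|\bar\phi(Y)|^2-\operatorname{tr}\nabla^2\Lambda(\psi)$, gives $\mathbb E|\bar\phi(Y)|^2\le\sigma^2+\alpha^mC_\chi S|e|$. Also, $\mathbb E|\bar\phi(X)|^2\le\sigma^2+L^2|e|^2$. Using $|h|^2\le2|\bar\phi(X)|^2+2|\bar\phi(Y)|^2$ in the expectation of (3), we get, for any step sizes,

$$\delta_t\le\big(1-2\tilde\mu_m\eta_t+2(L^2+\alpha^m)\eta_t^2\big)\delta_{t-1}+2\big(2\sigma^2+\alpha^mC_\chi^2S^2\big)\eta_t^2 .$$

This is the scalar recursion that [1] unrolls, by citing [5], to obtain its Theorem 3.2. Our constants in it are no larger than theirs.

## B On the form of the hypotheses

In both examples, $\Psi=[-1,1]$, $\psi^\star=0$ and $\Lambda(\psi)=\psi^2/2$, so $\tau=1$. The integral in A2 equals $\exp(\psi^2)-1\le2\psi^2$. Thus A1 and A2 hold.

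### B.1 One-step mixing of $\phi$ and $\phi^2$ does not suffice

Let $c$ be the standard Gaussian measure on $\mathbb R^2$, and let $\phi(u,v)=au+v/2$ with $a=\sqrt3/2$. Let $k_\psi$ keep $u$ and redraw $v$ from its law under $p_\psi$.

With $\bar u=u-a\psi$, the operator $P_\psi$ sends $\bar\phi$ to $a\bar u$, and $\bar\phi^2-1$ to $a^2(\bar u^2-1)$. The two functions are orthogonal, as are their images. So the inequality in A3 holds at $m=1$, with $\alpha=a$, for both $\phi$ and $\phi^2$.

However, $k_\psi^m=k_\psi$, and $u$ cancels from $h_t$. The iterates are therefore those of CD with exact sampling for the statistic $v/2$, whose Fisher information is $1/4$. Theorem 3.4, applied to that family, gives $n\,\mathbb E\bar\psi_n^2\to8>4\tau$ for every choice of $m(n)\ge1$.

### B.2 The inequality $m>m_n^\circ$ does not suffice

Let $p_\psi=N(\psi,1)$, $\phi(x)=x$, and

$$k_\psi(x,\cdot)=N\big(\psi+\rho_\psi(x-\psi),\,1-\rho_\psi^2\big),\qquad\rho_\psi=\tfrac12\mathbf 1\{\psi>0\}.$$

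The Hermite polynomials in $x-\psi$ are eigenfunctions of $P_\psi$ with eigenvalues $\rho_\psi^j$. So A3 holds with $\alpha=\frac12$ for every square-integrable $f$.

Let $m$ be the least integer exceeding $m_n^\circ$, so that $2^{-m}\ge\frac12n^{-(1-\beta)/2}$. At parameter $\psi$, the gradient $h$ is Gaussian with variance $2(1-\rho_\psi^m)\in[1,2]$ and mean $\psi-2^{-m-1}(\psi+|\psi|)$. By (7),

$$(1-2^{-m-1})\sum_{t=1}^n\mathbb E\psi_{t-1}=2^{-m-1}\sum_{t=1}^n\mathbb E|\psi_{t-1}|+o(\sqrt n).\tag{9}$$

We bound the right side from below. Take $n$ large enough that $\eta_n\le1$, and let $f(x)=1-\cos(x/\sqrt{\eta_n})$. This function takes values in $[0,2]$, vanishes at $0$, and is $\eta_n^{-1/2}$-Lipschitz. For $n/2<t\le n$ we have $\eta_n\le\eta_t\le2\eta_n$, and the Gaussian characteristic function gives

$$\mathbb E\big[f(\psi_{t-1}-\eta_t\xi_t)\mid\psi_{t-1}\big]=f(\psi_{t-1})+\theta_t\big(1-f(\psi_{t-1})\big),\qquad\theta_t\in[\eta_n/4,\,4\eta_n].$$

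Moreover, $\psi_t$ lies within $2\eta_n(|\psi_{t-1}|+|z_t|)$ of $\psi_{t-1}-\eta_t\xi_t$. Hence

$$\mathbb Ef(\psi_t)-\mathbb Ef(\psi_{t-1})\ge\eta_n/4-\sqrt{\eta_n}\;\mathbb E\big(6|\psi_{t-1}|+2|z_t|\big).$$

Summing over $n/2<t\le n$ and using (6) gives $\sum_{t\le n}\mathbb E|\psi_{t-1}|\ge\frac{\sqrt C}{48}n^{1-\beta/2}-o(\sqrt n)$. By (9),

$$\liminf_{n\to\infty}\sqrt n\,\mathbb E\bar\psi_n\ge\sqrt C/192 .$$

For $C>384^2$, it follows that $\liminf_n n\,\mathbb E\bar\psi_n^2>4\tau$.
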